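# Limits of Tractable Approximations to Robust Optimization over Homogeneous Cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bertsimas and Sim gave a tractable approximation to robust conic constraints, together with a probabilistic guarantee for homogeneous cones. We determine how far these results can be improved in terms of the rank $r$ of the cone. **(a)** Under independent standard normal perturbations, the smallest safety factor that keeps the violation probability of their constraint below $\epsilon\le 1/2$ is $\sqrt{2\ln(r/\epsilon)}+o(1)$ as $r/\epsilon\to\infty$. This holds for every homogeneous cone, whatever its dimension; the original guarantee needs a factor of at least $\sqrt r$. **(b)** Under ellipsoidal uncertainty, a semidefinite program of size polynomial in the data, written in a matrix realization of the cone, approximates the robust counterpart within a factor $2\sqrt r$. **(c)** For every fixed $r\ge3$, we construct cones of rank $r$ on which no semidefinite program of polynomial size achieves the factor $\max\{1,\sqrt r/2\}$. Under the Exponential Time Hypothesis, no polynomial time algorithm achieves it either.

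**Key words.** Robust Optimization – Homogeneous Cones – Matrix Concentration – Extended Formulations

## 1. Introduction

A conic optimization problem with uncertain data has the form

$$\max\ c^\top x\quad\text{s.t.}\quad A_0(x)+\sum_{j=1}^N z_jA_j(x)\in K, \tag{1}$$

where $K$ is a closed, convex, pointed cone with nonempty interior, the maps $A_j(\cdot)$ are affine, and $z$ is uncertain. We suppress $x$, call $(A_0,\dots,A_N)$ the *data*, and write $A(u)=\sum_{j\ge1}u_jA_j$. One may protect a solution through the chance constraint

$$\mathrm P\big(A_0+A(z)\notin K\big)\le\epsilon,\qquad z\sim\mathcal N(0,I), \tag{2}$$

or, following Ben-Tal and Nemirovski [5], by requiring that the data lie in

$$\mathcal R_\Omega=\{(A_0,\dots,A_N):\ A_0+A(u)\in K\ \text{ whenever }\|u\|_2\le\Omega\}. \tag{3}$$

Bertsimas and Sim [7] fix a point $V$ in the interior of $K$ and replace both requirements by

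$$A_0\succeq_K\Omega\|t\|_2V,\qquad t_jV\succeq_KA_j\succeq_K-t_jV,\quad j=1,\dots,N, \tag{4}$$

with auxiliary variables $t\in\mathbb R^N$. They show that (4) implies membership in $\mathcal R_\Omega$. They also bound the probability in (2) by $\sqrt e\,(\Omega/\alpha)\exp(-\Omega^2/2\alpha^2)$ for $\Omega>\alpha$. Here $\alpha$ is the distortion between a Euclidean norm and the norm $\min\{t:tV\succeq_KS\succeq_K-tV\}$ of $S$.

Their guarantee is independent of $V$ when $K$ is *homogeneous*, that is, when its linear automorphisms act transitively on its interior. This class includes the second order and semidefinite cones, as well as many cones of sparse matrices [30]. A homogeneous cone has a *rank* $r$, which is also its optimal barrier parameter [14]. The dimension can be arbitrarily large for a fixed rank $r\ge2$.

Two quantities measure the room for improvement.

**(a)** The *optimal safety factor* $\Omega^*(K,\epsilon)$ is the infimum of the $\Omega>0$ for which (4) implies (2), for all $N$ and all data.

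**(b)** A set $\mathcal C$ of data has *conservatism* at most $\rho$ if $\mathcal R_{\rho\Omega}\subseteq\mathcal C\subseteq\mathcal R_\Omega$. The conservatism of (4) is left open in [7, Section 3]. We ask how small it can be for any tractable $\mathcal C$.

The following is known about these quantities.

1. **Second order cones** ($r=2$). The guarantee of [7] is free of the dimension, and Hildebrand [19] represents $\mathcal R_\Omega$ exactly by a semidefinite program (SDP) of polynomial size.

2. **Semidefinite cones** of order $n$ ($r=n$). Logarithmic safety factors follow from noncommutative Khintchine inequalities [6, 27], and the inequality of Oliveira and Tropp [24, 29] gives $\Omega^*\le\sqrt{2\ln(n/\epsilon)}$. Conservatism $\sqrt{\min\{n,N\}}$ is achieved in [4].

3. **Hyperbolicity cones** of degree $d$. For random signs and fixed $\epsilon$, Song and Zhang [28] obtain a safety factor $O(\sqrt{\ln d})$. The polynomials that define a homogeneous cone can have degree $2^{r-1}$ [23], so in terms of the rank this gives only $O(\sqrt r)$.

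4. **Homogeneous cones.** These are sections of semidefinite cones, so item 2 applies, but the order $n$ is not bounded in terms of $r$. Refinements based on intrinsic dimension [22] or free probability [3] also involve parameters that the rank does not control. We know of no earlier safety factor logarithmic in the rank, and of no bound on the conservatism in terms of the rank alone.

We determine the first quantity up to an additive $o(1)$ for every homogeneous cone. We determine the second up to a factor of four in the worst case over cones of each rank $r\ge3$. Table 1 summarizes the results.

**Table 1.** Bounds for homogeneous cones of rank $r$. In the first row, $\epsilon\le1/2$ and $\Lambda=\ln(r/\epsilon)\ge3$.

| Quantity | Upper bound | Lower bound |
|---|---|---|
| $\Omega^*(K,\epsilon)^2$ | $2\Lambda+2\ln(4\Lambda)$, every cone | $2\Lambda-2\ln(4\Lambda)$, every cone |
| Conservatism of polynomial size SDPs | $2\sqrt r$, every cone | $\beta_r$, an explicit family for each fixed $r\ge3$ |

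The constant $\beta_r$, defined in (11), exceeds $\max\{1,\sqrt r/2\}$ and is asymptotic to $\sqrt{r/3}$. Thus Hildebrand's exact result for rank two does not extend to rank three, even if five percent conservatism is allowed.

Section 2 describes the matrix model. Section 3 gives the tractable approximation, Section 4 the probabilistic guarantees, and Section 5 the lower bound on conservatism. Section 6 concludes.

## 2. The robust model over homogeneous cones

### 2.1. Matrix realization

Let $n=n_1+\dots+n_r$. For $k<l$, let $\mathcal V_{lk}$ be a linear space of real $n_l\times n_k$ matrices, subject to the following conditions.

- **(V1)** If $i<k<l$, $B\in\mathcal V_{lk}$ and $C\in\mathcal V_{ki}$, then $BC\in\mathcal V_{li}$.
- **(V2)** If $i<k<l$, $B\in\mathcal V_{li}$ and $C\in\mathcal V_{ki}$, then $BC^\top\in\mathcal V_{lk}$.
- **(V3)** If $B\in\mathcal V_{lk}$, then $BB^\top$ is a multiple of the identity.

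Let $\mathcal Z$ be the space of symmetric block matrices $X$ with $X_{kk}=x_{kk}I_{n_k}$ and $X_{lk}\in\mathcal V_{lk}$. We use Ishi's realization theorem [13, 20]:

> The positive semidefinite elements of $\mathcal Z$ form a homogeneous cone of rank $r$, and every homogeneous cone of rank $r$ is linearly isomorphic to such a cone. Every positive definite $V\in\mathcal Z$ can be written as $V=TT^\top$ with $T\mathcal ZT^\top=\mathcal Z$.

Conditions (2)–(4) are invariant under linear isomorphisms, so from now on $K$ has this form. Congruence by $T^{-1}$ moves any given interior point to $I$.

We write $\|\cdot\|$ for the spectral norm and $|\cdot|$ for the Euclidean norm. The projection onto block $k$ is $E_k$, and $P_k=E_1+\dots+E_k$, with $P_0=0$.

### 2.2. Properties of the Bertsimas–Sim constraint

We compare (4) with the following matrix inequality, which is standard in robust semidefinite optimization [4, 6]:

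$$\begin{pmatrix}A_0&\Omega A_1&\cdots&\Omega A_N\\ \Omega A_1&A_0&&\\ \vdots&&\ddots&\\ \Omega A_N&&&A_0\end{pmatrix}\succeq0. \tag{5}$$

**Proposition 1.**

(a) *For every $V$, constraint (4) implies (5).*

(b) *For every $V$ and every Euclidean norm, $\alpha\ge\sqrt r$.*

(c) *On the second order cone in $\mathbb R^{N+1}$, the conservatism of (4) is at least $\sqrt N$ for every $V$.*

*Proof.* (a) We may take $V=I$. The case $t=0$ is trivial. Otherwise $A_0\succeq\Omega|t|I$ and $\sum_jA_j^2\preceq|t|^2I$. Hence $\Omega^2\sum_jA_jA_0^{-1}A_j\preceq\Omega|t|I\preceq A_0$, and (5) follows by taking a Schur complement.

(b) Again take $V=I$. Suppose that a Euclidean norm satisfies $\|X\|/\alpha_1\le|X|\le\alpha_2\|X\|$. Averaging over signs gives $r/\alpha_1^2\le\sum_k|E_k|^2=\mathrm E|\sum_k\pm E_k|^2\le\alpha_2^2$. Thus $\alpha=\alpha_1\alpha_2\ge\sqrt r$.

(c) The data $A_0=(1,0)$, $A_j=(0,e_j)$ belong to $\mathcal R_1$. Constraint (4) forces $t\neq0$ and $A_j\preceq_Kt_jA_0/(\Omega|t|)$. Hence $t_j\ge\Omega|t|$ for every $j$, so $N\Omega^2\le1$. □

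## 3. A tractable approximation

Let $\mathcal S_\Omega$ be the set of data for which there is a matrix $G=(G_{ij})_{i,j=0}^N\succeq0$, with $n\times n$ blocks, such that

$$G_{ii}=A_0\ \ (i\ge0),\qquad G_{0j}+G_{j0}=2\Omega A_j\ \ (j\ge1),\qquad G_{ij}+G_{ji}=0\ \ (1\le i<j). \tag{6}$$

This is an SDP of order $(N+1)n$. It says that the matrix polynomial

$$(\tau^2+|u|^2)A_0+2\tau\Omega A(u) \tag{7}$$

is a sum of terms $BB^\top$ with $B$ linear in $(\tau,u)$. Such relaxations are familiar, and one of them is used in [19]. The new point is the bound in terms of the rank.

**Theorem 1.** *For every homogeneous cone of rank $r$,*
$$\mathcal R_{2\sqrt r\,\Omega}\subseteq\mathcal S_\Omega\subseteq\mathcal R_\Omega.$$
*Moreover, $\mathcal S_\Omega$ contains all data that satisfy (4) for some $V$.*

*Proof.* Evaluating (7) at $\tau=|u|=1$ and using convexity gives the second inclusion. The last statement follows from Proposition 1(a), since the matrix in (5) satisfies (6).

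For the first inclusion, note that $\mathcal S_\Omega$ is closed, because $\operatorname{tr}G=(N+1)\operatorname{tr}A_0$. After adding a small multiple of $I$ to $A_0$ and applying a congruence, we may therefore assume that $A_0=I$. Then $X=2\Omega A(u)$ satisfies $\|X\|\le|u|/\sqrt r$.

Write $X=T+T^\top$, where $T$ is block lower triangular with diagonal blocks $X_{ll}/2$, and put $R_l=E_lT$. By (V3), $R_lR_l^\top=q_l(u)E_l$ for a scalar quadratic form $q_l$. Since $R_lR_l^\top\preceq E_lX^2E_l$, we have $rq_l(u)\le|u|^2$. Using $T=\sum_lR_l$, we obtain

$$(\tau^2+|u|^2)I+\tau X=(\tau I+T)(\tau I+T)^\top+\sum_{k<l}(R_k-R_l)(R_k-R_l)^\top+\sum_l\big(|u|^2-rq_l(u)\big)E_l.$$

Each $|u|^2-rq_l(u)$ is a nonnegative quadratic form, and hence a sum of squares of linear forms. This is the required representation of (7). □

## 4. Probabilistic guarantees

The usual moment method bounds $\|X\|^p$ by $\operatorname{tr}X^p$ and pays a factor $n$. We use a different polynomial. For even $p\ge2$, let

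$$s_p(X)=\sum_{k=1}^r\frac{\operatorname{tr}(P_kXP_k)^p-\operatorname{tr}(P_{k-1}XP_{k-1})^p}{n_k}. \tag{8}$$

Each numerator is an integral of a spectral shift function in the sense of Krein. For $X\in\mathcal Z$ this function takes only the values $0$ and $n_k$, which is why we can afford to divide by $n_k$. Write $\lambda_+(X)=\max\{\lambda_{\max}(X),0\}$.

**Proposition 2.** *For $X\in\mathcal Z$ and even $p\ge2$, we have $\lambda_+(X)^p+\lambda_+(-X)^p\le s_p(X)$.*

*Proof.* For $t>0$, let $\nu_k(t)$ be the number of eigenvalues of $P_kXP_k$ that exceed $t$. Exclude the finitely many $t$ that are eigenvalues of one of these matrices, and apply block Gaussian elimination to $Y=tI-X$.

The first pivot is $y_{11}I_{n_1}$. The Schur complement has blocks $Y_{lk}-Y_{l1}Y_{k1}^\top/y_{11}$. By (V2) these lie in $\mathcal V_{lk}$ for $k<l$, and by (V3) they are scalar for $k=l$. By induction, the $k$th pivot is $d_kI_{n_k}$ for a scalar $d_k$, which is nonzero by the choice of $t$.

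Sylvester's law of inertia, applied to the leading block submatrices of $Y$, now gives $\nu_k(t)-\nu_{k-1}(t)\in\{0,n_k\}$. If $t<\lambda_+(X)$, then $\nu_r(t)>0$, so at least one of these differences is nonzero. Hence

$$\sum_{k=1}^r\frac{\nu_k(t)-\nu_{k-1}(t)}{n_k}\ \ge\ \mathbf 1\{t<\lambda_+(X)\}.$$

Multiply by $pt^{p-1}$ and integrate over $t>0$. This turns $\nu_k$ into the sum of the $p$th powers of the positive eigenvalues of $P_kXP_k$. Adding the same inequality for $-X$ proves the claim. □

**Theorem 2.** *Let $A_1,\dots,A_N\in\mathcal Z$, $X=A(z)$ and $\sigma>0$. Assume that either*

(i) *$z\sim\mathcal N(0,I)$ and $\|\sum_jA_j^2\|\le\sigma^2$, or*

(ii) *the $z_j$ are independent, symmetric and supported in $[-1,1]$, and $\sum_j\|A_j\|^2\le\sigma^2$.*

*Then, for even $p\ge2$ and for $\Omega\ge2$,*

$$\mathrm E\|X\|^p\le rp\,(p-1)!!\,\sigma^p,\qquad \mathrm P\big(\lambda_{\max}(X)>\Omega\sigma\big)\le1.04\,r\,\Omega^2e^{-\Omega^2/2}. \tag{9}$$

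*Proof.* Normalize $\sigma=1$. We first show that for deterministic orthogonal projections $Q_1,\dots,Q_{p-1}$,

$$\big\|\mathrm E\,[XQ_1XQ_2\cdots Q_{p-1}X]\big\|\le(p-1)!!. \tag{10}$$

In case (i) we use the pairing estimate behind the noncommutative Khintchine inequality [8, 16]. By Wick's formula, the expectation is a sum over the $(p-1)!!$ pairings of the $p$ positions. The term of a pairing is $\sum A_{j_1}Q_1A_{j_2}\cdots A_{j_p}$, summed over indices that agree within each pair.

The map $C:v\mapsto\sum_jA_jv\otimes e_j$ has norm at most one. Read the term from right to left. At the first position of a pair, apply $C$, which creates a tensor factor for that pair. At its second position, apply $C^\top$ to $\mathbb R^n$ and that factor, which removes it. The other factors are left unchanged. This expresses the term as a product of contractions and proves (10).

In case (ii), expand the product. Every mixed moment of $z$ lies between zero and the corresponding moment of $g\sim\mathcal N(0,I)$. The left side of (10) is therefore at most $\mathrm E(\sum_jg_j\|A_j\|)^p\le(p-1)!!$.

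Next, telescoping and cyclicity of the trace give

$$\operatorname{tr}(P_kX)^p-\operatorname{tr}(P_{k-1}X)^p=\sum_{i=1}^p\operatorname{tr}\big[E_k\,X(P_{k-1}X)^{p-i}(P_kX)^{i-1}\big].$$

By (10), each summand has expectation at most $n_k(p-1)!!$. Hence $\mathrm Es_p(X)\le rp(p-1)!!$, and Proposition 2 yields the moment bound.

Since $X$ and $-X$ have the same law, we also have $\mathrm E\lambda_+(X)^p\le\frac12rp(p-1)!!$. Summing the power series gives

$$\mathrm E\big[\cosh(\Omega\lambda_+(X))-1\big]\le\tfrac12r\Omega^2e^{\Omega^2/2}.$$

Markov's inequality now bounds the tail by $r\Omega^2e^{-\Omega^2/2}(1-e^{-\Omega^2})^{-2}$. The last factor is below $1.04$ when $\Omega\ge2$. □

**Theorem 3.** *Let $K$ be any homogeneous cone of rank $r$, and let $z\sim\mathcal N(0,I)$.*

(a) *If $\Omega\ge2$ and the data satisfy (4), or merely (5), then*
$$\mathrm P(A_0+A(z)\notin K)\le1.04\,r\Omega^2e^{-\Omega^2/2}.$$

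(b) *If $\epsilon\le1/2$ and $\Lambda=\ln(r/\epsilon)\ge3$, then*
$$\big|\Omega^*(K,\epsilon)^2-2\Lambda\big|\le2\ln(4\Lambda).$$

*Proof.* (a) By Proposition 1(a), it suffices to treat (5). If $A_0\succ0$, a congruence reduces to $A_0=I$. Then $\|\sum_jA_j^2\|\le\Omega^{-2}$, and Theorem 2 applies to $-A(z)$. If $A_0$ is singular, use $A_0+\eta I$ and let $\eta\downarrow0$. The violation events increase to the event in question.

(b) For $\Omega^2=2\Lambda+2\ln(4\Lambda)$ we have $4\le\Omega^2\le3.7\Lambda$. The bound in (a) is then $1.04\,\epsilon\,\Omega^2/(4\Lambda)<\epsilon$.

For the lower bound, take $V=I$ and $N=2^r$. Let the $A_j$ run through the matrices $N^{-1/2}\sum_k\pm E_k$, and let $A_0=\Omega I$. Then (4) holds with $t_j=N^{-1/2}$. The $r$ diagonal coefficients of $A(z)$ are independent standard normal variables. The violation probability is thus $1-(1-\bar\Phi(\Omega))^r$, where $\bar\Phi$ is the normal tail.

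Set $\Omega^2=2\Lambda-2\ln(4\Lambda)$. Then $\Omega\ge1$ and $4\Lambda\ge2\Omega^2+9.6>2\sqrt{2\pi}(\Omega+1)$. Consequently,

$$\bar\Phi(\Omega)\ge\frac{e^{-\Omega^2/2}}{\sqrt{2\pi}(\Omega+1/\Omega)}\ge\frac{4\Lambda e^{-\Lambda}}{\sqrt{2\pi}(\Omega+1)}>\frac{2\epsilon}r.$$

The violation probability exceeds $1-e^{-2\epsilon}\ge\epsilon$. The same data satisfy (4) for every smaller safety factor. □

*Remark 1.* For $r=100$ and $\epsilon=10^{-6}$, Proposition 1(b) shows that the guarantee of [7] requires $\Omega>56$. Theorem 3 shows that $\Omega=6.75$ suffices in every dimension, and the example in its proof requires $\Omega>5.6$.

*Remark 2.* It is observed in [7] that optimizing over $V$ destroys convexity. On homogeneous cones this optimization can be avoided. The convex constraint (5) contains the feasible sets of (4) for all $V$ and has the same guarantee.

## 5. Lower bounds on conservatism

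By scaling, we take $\Omega=1$. Define

$$\gamma_r^2=\sum_{d=1}^{r-1}\Big(1-\frac dr\Big)^2=\frac{(r-1)(2r-1)}{6r},\qquad\beta_r=\frac{\gamma_r}{\cos(\pi/(r+1))}. \tag{11}$$

Then $\beta_2=1$, $\beta_3=\sqrt{10}/3>1.05$, and $\beta_r>\max\{1,\sqrt r/2\}$ for all $r\ge3$.

Put $\omega(A)=\max_{|u|\le1}\|A(u)\|$. The data $(I,A_1,\dots,A_N)$ lie in $\mathcal R_\rho$ exactly when $\omega(A)\le1/\rho$.

### 5.1. A family of homogeneous cones

Let $H=\mathbb C^h\otimes\mathbb C^h$. For $\xi\in H^{\otimes d}$, let $L_\xi w=\xi\otimes w$. These are the creation operators of the full Fock space, as in Popescu's theory of multi-Toeplitz operators [26].

Let block $k$ be the space $H^{\otimes(r-k)}$, for $k=1,\dots,r$, and set

$$\mathcal V_{lk}=\{L_\xi^*:\ \xi\in H^{\otimes(l-k)}\}.$$

Conditions (V1) and (V3) follow from $L_\xi^*L_\chi^*=L_{\chi\otimes\xi}^*$ and $L_\xi^*L_\xi=|\xi|^2I$. If $\chi$ has fewer factors than $\xi$, then $L_\xi^*L_\chi=L_\zeta^*$ with $\zeta=(\chi^*\otimes I)\xi$, which gives (V2).

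Regarding complex spaces as real spaces of twice the dimension, we obtain a homogeneous cone $K_{r,h}$ of rank $r$ and order $n=2\sum_{i<r}h^{2i}$. For fixed $r$, its dimension is $\Theta(n)$.

### 5.2. The perturbations

For a Hermitian operator $0\preceq M\preceq I$ on $\mathbb C^h\otimes\mathbb C^h$, let

$$\operatorname{sep}(M)=\max_{|a_1|=|a_2|=1}\langle a_1\otimes a_2,\,M(a_1\otimes a_2)\rangle.$$

The space $H^{\otimes d}$ has $2d$ factors $\mathbb C^h$. Let $M_d=I_h\otimes M^{\otimes(d-1)}\otimes I_h$, so that one copy of $M$ straddles each boundary between consecutive copies of $H$.

The uncertain parameter is $u=(u_1,\dots,u_{r-1})$ with $u_d\in H^{\otimes d}$. It has $N=n-2$ real coordinates. Let $S(u)$ be the compression of $\sum_dL_{M_du_d}$ to $\bigoplus_{i<r}H^{\otimes i}$, and define

$$A^M(u)=S(u)+S(u)^*\in\mathcal Z.$$

If $\operatorname{sep}(M)$ is small, the $r-1$ summands of $S(u)$ have almost orthogonal ranges. If it is close to one, they can reinforce each other. The next proposition makes this precise, using the nondecreasing function

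$$\Gamma(\mu)=\frac2{\gamma_r}\sum_{d=1}^{r-1}\Big(1-\frac dr\Big)^2\mu^{d-1},\qquad 0\le\mu\le1,\qquad\Gamma(1)=2\gamma_r.$$

**Proposition 3.**

(a) *If $\operatorname{sep}(M)\le\delta$, then $\omega(A^M)\le\omega_\delta:=2\cos\big(\frac\pi{r+1}\big)\big(1+r\sqrt\delta\big)^{1/2}$.*

(b) *For unit vectors $a_1,a_2\in\mathbb C^h$, there is a linear functional $\varphi$, independent of $M$, such that $\varphi(A)\le\omega(A)$ for all $A=(A_1,\dots,A_N)$ and*
$$\varphi(A^M)=\Gamma\big(\langle a_1\otimes a_2,M(a_1\otimes a_2)\rangle\big).$$

*Proof.* (a) Put $\xi_d=M_du_d$, so that $|\xi_d|\le|u_d|$. For $d<e$, we have $L_{\xi_d}^*L_{\xi_e}=L_\zeta$ with $\zeta=(\xi_d^*\otimes I)\xi_e$, and

$$|\zeta|=\max_{|\chi|=1}|\langle\xi_d\otimes\chi,M_eu_e\rangle|\le|u_e|\max_{|\chi|=1}|M_e(\xi_d\otimes\chi)|.$$

The operator $M_e^2$ is dominated by the single copy of $M$ that straddles the boundary between $\xi_d$ and $\chi$. Tracing out all other factors leaves a tensor product of two positive semidefinite matrices, with traces $|\xi_d|^2$ and $1$. Hence $|M_e(\xi_d\otimes\chi)|^2\le\delta|\xi_d|^2$, and so $|\zeta|\le\sqrt\delta\,|u_d||u_e|$. It follows that

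$$\|S(u)\|^2\le\sum_d|u_d|^2+\sqrt\delta\sum_{d\ne e}|u_d||u_e|\le(1+r\sqrt\delta)|u|^2.$$

Finally, $S(u)^r=0$. Haagerup and de la Harpe [15] proved that $S^r=0$ implies $|\langle w,Sw\rangle|\le\|S\|\cos(\pi/(r+1))$ for all unit vectors $w$. This gives (a).

(b) Let $\psi=a_2\otimes a_1$, and define unit vectors $u$ and $w$ by

$$u_d=\gamma_r^{-1}(1-d/r)\,\psi^{\otimes d},\qquad w=r^{-1/2}\sum_{i<r}\psi^{\otimes i}.$$

Set $\varphi(A)=\langle w,A(u)w\rangle$. With $\mu=\langle a_1\otimes a_2,M(a_1\otimes a_2)\rangle$, we have $\langle\psi^{\otimes d},M_d\psi^{\otimes d}\rangle=\mu^{d-1}$. There are $r-d$ pairs of blocks at distance $d$. Therefore

$$\varphi(A^M)=2\sum_d\frac{r-d}r\cdot\frac{1-d/r}{\gamma_r}\,\mu^{d-1}=\Gamma(\mu).\qquad\square$$

### 5.3. The size of any approximation

The *psd rank* of a nonnegative matrix $(W_{by})$ is the least order of positive semidefinite matrices $B_b,C_y$ with $W_{by}=\operatorname{tr}B_bC_y$. It is subadditive and is at most the nonnegative rank.

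Consider $m$ linear equations over $\mathbb F_2$ with fixed left-hand sides. Let $v(b,y)$ be the fraction of equations violated by the assignment $y$ when the right-hand side is $b$. We use three known results.

**(F1)** ([12]; see also [25, Theorem 2.4].) Let a set be the projection of a spectrahedron of order $s$. The matrix of values, at points of the set, of affine functions that are nonnegative on it has psd rank at most $s+1$.

**(F2)** (Pelleriti and Pokutta [25, Main Theorem 2 and Theorem 6.1], in terms of slack matrices; their work builds on Kothari and Lin [21].) There is a constant $\Delta$ such that, for infinitely many $m$, there are $m$ left-hand sides and a set $\mathcal B$ of right-hand sides with the following properties. Every equation has three variables, every variable occurs in $\Delta$ equations, and $v(b,y)>2/5$ for all $b\in\mathcal B$ and all $y$. For each fixed $0<\eta\le2/5$, the matrix $(v(b,y)-\eta)_{b\in\mathcal B,\,y}$ has psd rank at least $e^{cm}$, for some $c>0$ and all large $m$ in the sequence.

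**(F3)** (Harrow and Montanaro [17, Sections 3–4], building on [1].) Assume the Exponential Time Hypothesis (ETH). For each fixed $\delta\in(0,1/2)$, no polynomial time algorithm distinguishes $\operatorname{sep}(M)\ge1-\delta$ from $\operatorname{sep}(M)\le\delta$.

Size bounds for approximating $\operatorname{sep}$ itself appear in [10, 18]. We need an arbitrarily large fixed gap together with an exact formula on selected product vectors. The following proposition, proved in Appendix A, provides both.

**Proposition 4.** *Fix $\delta\in(0,1/2)$. There is an integer $\ell$ such that every system in (F2) admits a dimension $h$ with $m\le h\le\exp(O(\sqrt m\ln m))$, operators $0\preceq M^b\preceq I$ on $\mathbb C^h\otimes\mathbb C^h$, unit vectors $w_y\in\mathbb C^h$, and a number $\eta_m\in[0,\delta/\ell]$ with the following properties for all $b\in\mathcal B$ and all $y$:*

(a) $\operatorname{sep}(M^b)\le\delta$;

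(b) $\langle w_y\otimes w_y,M^b(w_y\otimes w_y)\rangle=\Big(\dfrac{1+(1-\eta_m)(1-v(b,y))}2\Big)^{\ell}$.

**Theorem 4.** *Fix $r\ge3$ and $1\le\rho<\beta_r$. Consider the cones $K_{r,h}$, of order $n$, with $N=n-2$ perturbations.*

(a) **(Size)** *There is $c>0$ such that, for infinitely many $h$, the following holds. If $\mathcal R_\rho\subseteq\mathcal C\subseteq\mathcal R_1$ and $\mathcal C$ is the projection of a spectrahedron of order $s$, then*
$$s\ge n^{\,c\ln n/(\ln\ln n)^2}.$$

(b) **(Time)** *Under ETH, no polynomial time algorithm distinguishes data in $\mathcal R_\rho$ from data outside $\mathcal R_1$, even when $A_0=I$.*

*Proof.* Since $\rho<\beta_r=\Gamma(1)/\omega_0$, we can choose $\delta\in(0,1/2)$ and a rational $\theta$ such that

$$\rho\,\omega_\delta\le\theta<\Gamma(1-\delta).$$

By Proposition 3, the data $(I,A^M/\theta)$ lie in $\mathcal R_\rho$ if $\operatorname{sep}(M)\le\delta$, and outside $\mathcal R_1$ if $\operatorname{sep}(M)\ge1-\delta$. For fixed $r$, these data are computable from $M$ in polynomial time. Part (b) follows from (F3).

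For (a), apply Proposition 4. Let $\varphi_y$ be the functional of Proposition 3(b) for $a_1=a_2=w_y$. The section $\{A_0=I\}$ of $\mathcal C$ contains every $A^{M^b}/\theta$, and every $1-\varphi_y$ is nonnegative on it. By (F1), the matrix with entries $\theta-g(v(b,y))$ has psd rank at most $s+1$, where

$$g(v)=\Gamma\Big(\big(\tfrac12+\tfrac12(1-\eta_m)(1-v)\big)^\ell\Big)=\sum_{i=0}^Dg_i(1-v)^i.$$

Here $D=\ell(r-2)$, all $g_i\ge0$, and $\Gamma(1-\delta)\le g(0)=\sum_ig_i\le2\gamma_r$.

Put $\kappa=2\gamma_rD$, and fix $\eta\in(0,2/5]$ with $\kappa\eta\le\Gamma(1-\delta)-\theta$. Neither number depends on $m$. We have the identity

$$\kappa(v-\eta)=\big[\theta-g(v)\big]+\sum_ig_i\big[iv-1+(1-v)^i\big]+\Big(\kappa-\sum_iig_i\Big)v+\big[g(0)-\theta-\kappa\eta\big]. \tag{12}$$

Moreover,
$$iv-1+(1-v)^i=v^2\sum_{j=0}^{i-2}(i-1-j)(1-v)^j.$$
Thus everything after the first bracket in (12) is a nonnegative combination of boundedly many products of $v$ and $1-v$, each with at most $D$ factors.

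The matrices $v(b,y)$ and $1-v(b,y)$ have nonnegative rank at most $2m$, with one term for each equation and each value of its right-hand side. Nonnegative rank is submultiplicative under entrywise products. Hence (12) shows that $(v(b,y)-\eta)$ has psd rank at most $s+O(m^D)$.

By (F2), $s\ge e^{c'm}$ for some $c'>0$ and all large $m$ in the sequence. Since $\ln n=O(\sqrt m\ln m)$, the number $m$ is at least a constant times $(\ln n/\ln\ln n)^2$. □

*Remark 3.* Part (a) needs no complexity assumption. It covers every formulation built from polynomially many linear, second order, semidefinite and $K$-constraints of polynomial size, with arbitrary auxiliary variables. In particular, it covers all polynomial size approximations that preserve the conic structure in the sense of [7]. Taking the data themselves as decision variables turns it into a statement about a single constraint of the form (1).

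## 6. Conclusions

On homogeneous cones, the rank controls both kinds of protection, at very different rates.

**(a)** Under normal perturbations, the constraint of Bertsimas and Sim needs the safety factor $\sqrt{2\ln(r/\epsilon)}+o(1)$, regardless of the cone and its dimension.

**(b)** Under ellipsoidal uncertainty, the best conservatism achievable by polynomial size SDPs over all cones of a fixed rank $r\ge3$ lies between $\beta_r>\sqrt r/2$ and $2\sqrt r$.

We have not determined the exact constant in (b), or the best power of $\Omega$ in (9). The lower bound in (b) uses cones whose dimension grows at fixed rank, and makes no claim about the semidefinite cone of order $r$.

## A. Proof of Proposition 4

The construction uses the birthday argument of [1, 9], the collision test for uniformity of [11], and the amplification scheme of [17].

**Step 1: a test on samples.** A *label* is an equation $j$ together with an assignment to its three variables. There are $8m$ labels. For two labels, let $Q$ be the number of common variables on which they disagree, plus one if they have the same equation. Thus $0\le Q\le4$.

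Given $k+1$ labels, let $U$ be the average of $Q$ over all pairs among the first $k$. The test accepts if $U\le1.005/m$ and the last label satisfies its equation for the right-hand side $b$.

Suppose that the labels are independent with a common distribution. Let $p_j$ be the probability of equation $j$, and let $\pi_i(x)$ be the probability that a label contains variable $i$ and gives it the value $x$. Then

$$q:=\mathrm EU=\sum_jp_j^2+2\sum_i\pi_i(0)\pi_i(1)\ge\frac1m.$$

Every equation shares a variable with at most $3\Delta$ equations, and $p_j\le\sqrt q$. The conditional mean of $Q$ given one label is therefore at most $12\Delta\sqrt q$. Also $\mathrm EQ^2\le4q$. The variance formula for a $U$-statistic gives

$$\frac{\operatorname{Var}U}{q^2}\le\frac1{q^2}\Big(\frac4k\,12\Delta q^{3/2}+\frac4{k^2}\,4q\Big)\le\frac{48\Delta\sqrt m}k+\frac{16m}{k^2}.$$

Choose $\ell\ge2$ with $(1-10^{-5})^\ell\le\delta$. By Chebyshev's inequality, there is $k=O(\sqrt m)$ such that, for every distribution,

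$$\mathrm P\big(|U/q-1|>1/300\big)\le\delta/\ell. \tag{13}$$

We claim that for $b\in\mathcal B$, every distribution is accepted with probability at most $0.9$. If $q>1.01/m$, this follows from (13).

Otherwise, put $\mu_i=\min\{\pi_i(0),\pi_i(1)\}$. Then $\sum_j(p_j-1/m)^2\le0.01/m$ and $2\sum_i\mu_i^2\le0.01/m$. There are at most $3m$ variables, so the Cauchy–Schwarz inequality gives

$$\sum_j|p_j-1/m|\le0.1,\qquad\sum_i\mu_i\le0.13.$$

Let $y$ give every variable its more likely value. A label that satisfies its equation either disagrees with $y$ or has an equation satisfied by $y$. This has probability at most $0.13+0.6+0.1<0.9$, which proves the claim.

Now fix any assignment $y$, and draw labels by choosing $j$ uniformly and restricting $y$ to it. Then $q=1/m$, and the law of $U$ depends on neither $b$ nor $y$. The acceptance probability is $(1-\eta_m)(1-v(b,y))$, where $\eta_m=\mathrm P(U>1.005/m)\le\delta/\ell$ by (13).

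**Step 2: an operator.** Let $F$ be the diagonal projection on $(\mathbb C^{8m})^{\otimes(k+1)}$ onto the accepted sequences. For a unit vector $a$, the number $\langle a^{\otimes(k+1)},Fa^{\otimes(k+1)}\rangle$ is the acceptance probability under the distribution given by the squared moduli of the entries of $a$.

Let $W$ be the subspace of symmetric tensors, and let $\bar F$ be the compression of $F$ to $W$. Let $P$ project $W\otimes W$ onto the tensors that are symmetric in all $2k+2$ factors. Define

$$J=\tfrac12P+\tfrac12\bar F\otimes I.$$

We show that $\operatorname{sep}(J)\le1-\varepsilon$ for $\varepsilon=10^{-5}$. For unit tensors $\xi,\chi$ with $k+1$ factors, let $\Pi(\xi,\chi)$ be the squared norm of the projection of $\xi\otimes\chi$ onto the tensors invariant under each swap of two corresponding factors. Harrow and Montanaro [17, Lemma 2 and Theorem 1] prove two facts:

- $\Pi(\xi,\chi)$ is the average of $\operatorname{tr}(\xi_S\chi_S)$ over subsets $S$ of the factors, where $\xi_S,\chi_S$ are the reduced density matrices. By the Cauchy–Schwarz inequality, this implies $\Pi(\xi,\chi)^2\le\Pi(\xi,\xi)$.
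- If the largest squared overlap of $\xi$ with a unit product vector is $1-e$, then $\Pi(\xi,\xi)\le1-11e/512$.

Suppose that unit vectors $\xi,\chi\in W$ give $J$ a value above $1-\varepsilon$. Then both $\Pi(\xi,\chi)$ and $\langle\xi,F\xi\rangle$ are at least $1-2\varepsilon$. Hence $\Pi(\xi,\xi)\ge1-4\varepsilon$, and $\xi$ has squared overlap at least $1-187\varepsilon$ with a product vector.

By Banach's theorem [2], the largest overlap of a symmetric tensor with a unit product vector is attained at a tensor power $a^{\otimes(k+1)}$. The values of a projection on two unit vectors with squared overlap $1-e$ differ by at most $\sqrt e$. The distribution given by $a$ is therefore accepted with probability at least $1-2\varepsilon-\sqrt{187\varepsilon}>0.9$. This contradicts Step 1.

**Step 3: amplification.** The projection $P$ is a positive multiple of the average of $(aa^*)^{\otimes(2k+2)}$ over complex unit vectors $a$. Thus $J=\sum_iB_i\otimes C_i$ with $B_i,C_i\succeq0$.

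As in [17, Lemma 7], this implies $\operatorname{sep}(J\otimes J')\le\operatorname{sep}(J)\operatorname{sep}(J')$ for every $J'\succeq0$, where the two first factors and the two second factors are grouped together. Indeed, on a product vector $\xi\otimes\chi$, apply $B_i$ and $C_i$ and trace out the spaces on which they act. This leaves positive semidefinite matrices $\xi_i$ and $\chi_i$, and the value of $J\otimes J'$ is

$$\sum_i\operatorname{tr}\big[J'(\xi_i\otimes\chi_i)\big]\le\operatorname{sep}(J')\sum_i\operatorname{tr}\xi_i\operatorname{tr}\chi_i\le\operatorname{sep}(J')\operatorname{sep}(J).$$

Take $M^b=J^{\otimes\ell}$ and $\mathbb C^h=W^{\otimes\ell}$. Then (a) holds, and $m\le h\le(8m)^{(k+1)\ell}$.

Finally, let $a_y$ have the entry $m^{-1/2}$ on each of the $m$ labels that agree with $y$, and zero elsewhere. Put $w_y=a_y^{\otimes(k+1)\ell}$. Since $P$ fixes $a_y^{\otimes(2k+2)}$, the last paragraph of Step 1 gives (b). □
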